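# A short proof of the recovery threshold for robust Bayesian compressed sensing over finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bassi and Kieffer gave necessary and sufficient conditions for recovering a stationary ergodic source from random linear measurements over a finite field, with noise before and after the measurement. This paper proves these conditions with one union bound and one second-moment computation, for all noise models at once. The original lower bound on the density of the sensing matrix is not needed. The argument also repairs a gap in the original proof of the necessary condition.

## I. Introduction

Compressed sensing recovers a vector of length $N$ from $M\le N$ linear measurements. In the Bayesian version the vector has a known distribution, and the best decoder is the maximum *a posteriori* (MAP) rule. Finite fields appear when sensors quantize their readings and mix them by random linear network coding. Noise may then corrupt both the readings and the mixed packets.

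Sparse vectors over finite fields were studied in [2], [3]. Li, Bassi and Kieffer [1] treated stationary ergodic sources, sparse matrices and both noises, and found the threshold
$$\frac MN=\frac{\mathcal H(\Theta,X)}{\log Q-H(p)}.$$
The numerator is the joint entropy rate of the source and the readings, $Q$ is the field size, and $p$ is the law of the communication noise. Their sufficiency proof applies a Gallager-type bound to the MAP error event and tunes a distance parameter. A second analysis, based on images of conditionally typical sets, handles sensing noise. The case with both noises is stated by analogy.

We know of no other proof of the full result, but special cases without sensing noise are known as coding theorems. Uniform matrices are treated in [4]. Sparse binary matrices are treated in [5] for uniform sources, and in [6] for Bernoulli sources by means of error exponents.

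The proof given here consists of Lemma 1 and Propositions 1–3. It rests on three observations.

1. *It suffices to decode the readings.* The MAP rule is at least as good as a decoder that recovers the readings and then denoises them. This removes the second analysis entirely.
2. *The matrix and the noise can be handled together.* The residual of a wrong candidate is iid, with a law that mixes $p$ and the uniform law. One estimate covers every candidate, with no parameter to tune and no condition on the sparsity factor.
3. *Below the threshold, decoding is no better than guessing.* This follows from the same lemma and the Cauchy–Schwarz inequality. It replaces a step of [1] that is invalid when there is sensing noise (Appendix A).

The tools are known. Typical-set decoding of linear source-channel codes is used in [4]. Separating near from far candidates is standard [1], [5]–[7], and Lemma 1 restates a formula of [7]. The divergence $D(t)$ of Section IV occurs in the binary case in [5] and, as "partial mutual information", in [6]. It is reached here by the change of measure of the Chernoff–Stein lemma [8]. The collision computation of Section III adapts the proof of the leftover hash lemma [9]; see [10], [11] for hashing with sparse matrices. A truncated second moment yields a similar all-or-nothing transition for Gaussian regression in [12].

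Section II sets up the model. Section III proves the necessary conditions. Sections IV and V prove the sufficient conditions without and with sensing noise, and Section VI concludes. The appendices contain two counterexamples, which the proofs do not use.

## II. System Model and Preliminaries

Logarithms are in base 2, and $\mathcal H$ denotes entropy rate. Asymptotic notation refers to $N\to\infty$ with the model fixed. It is uniform in $M\le N$ and in all vectors involved.

### A. The source model

The source $\Theta=(\Theta_1,\dots,\Theta_N)$ is the initial block of a stationary ergodic process on $\mathbb F_Q$. This includes iid and ergodic Markov sources. The source is called *constant* if $\Theta_1$ takes a single value almost surely.

### B. The sensing model

The readings $X\in\mathbb F_Q^N$ are the output of a fixed memoryless channel with input $\Theta$. The decoder observes $A\in\mathbb F_Q^{M\times N}$ and
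$$Y=AX+U,$$
where $A$, $U$ and $(\Theta,X)$ are independent. The entries of $U$ are iid with law $p$, and we write
$$C=\log Q-H(p).$$
Absence of sensing noise means $X=\Theta$, and absence of communication noise means $p(0)=1$.

The entries of $A$ are iid. Each is zero with probability $1-\gamma$ and is otherwise uniform on $\mathbb F_Q\setminus\{0\}$, where $0<\gamma\le1-Q^{-1}$. Put
$$\rho=1-\frac{\gamma}{1-Q^{-1}}\in[0,1).$$

**Lemma 1.** *Let $z\in\mathbb F_Q^N$ have $d\ge1$ nonzero entries. The entries of $Az$ are iid, and their law is the mixture of the point mass at $0$, with weight $\rho^d$, and the uniform law on $\mathbb F_Q$.*

*Proof.* Generate each entry of $A$ by setting it to $0$ with probability $\rho$, and otherwise drawing it uniformly from all of $\mathbb F_Q$. This gives the right law, since $(1-\rho)(1-Q^{-1})=\gamma$. With probability $\rho^d$, none of the $d$ entries of a row on the support of $z$ is drawn, and the product of that row with $z$ is $0$. Otherwise the product is uniform. The rows are independent. ∎

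### C. MAP decoding

The MAP rule $\hat\theta(Y,A)$ minimizes the probability of misidentifying $\Theta$. Its error probability, averaged over $A$, is denoted by $P_e$.

Let $e_N$ be the least error probability of an estimator of $\Theta$ that sees $X$ itself, and let $\pi_N=\max_\theta\Pr\{\Theta=\theta\}$. An observer of $X$ can simulate $(Y,A)$, and a decoder can ignore its data. Hence
$$e_N\le P_e\le 1-\pi_N. \tag{1}$$
We show that $P_e$ approaches the upper bound below the threshold and the lower bound above it.

### D. Typical sets

Two classical facts are used, as they are in [1].

- A stationary ergodic input and its output through a memoryless channel are jointly stationary and ergodic [13].
- For a stationary ergodic process $W$ on a finite alphabet, $-\frac1N\log P_W(W_1,\dots,W_N)\to\mathcal H(W)$ in probability (Shannon–McMillan [8, Sec. 16.8]).

Letting the tolerance in this convergence decrease slowly gives sets $\mathcal T\subseteq\mathbb F_Q^N$ with $\Pr\{X\in\mathcal T\}\to1$ and
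$$P_X(x)=2^{-N\mathcal H(X)+o(N)}\quad(x\in\mathcal T),\qquad\text{so that}\qquad|\mathcal T|\le2^{N\mathcal H(X)+o(N)}. \tag{2}$$

Let $\mathcal S$ be the set of $v\in(\operatorname{supp}p)^M$ in which the count of each symbol $a$ is within $N^{2/3}$ of $Mp(a)$. Chebyshev's inequality gives $\Pr\{U\notin\mathcal S\}\le M/N^{4/3}\to0$. For a law $q$ on $\mathbb F_Q$, write $q^M$ for the product law and $D(p\|q)$ for the relative entropy. Summing $\log q(v_i)$ over $i$ gives
$$q^M(v)=2^{-MH(p)-MD(p\|q)+o(N)}\qquad(v\in\mathcal S), \tag{3}$$
uniformly over all $q$ bounded below on $\operatorname{supp}p$ by a fixed positive constant.

Call two vectors of $\mathbb F_Q^N$ *near* if they differ in at most $\sqrt N$ positions, and *far* otherwise. At most $(NQ)^{\sqrt N}=2^{o(N)}$ vectors are near a given one.

## III. Necessary Condition for Vanishing Error Probability

**Proposition 1 (Below the threshold).** *Fix $\varepsilon>0$. If $MC\le N(\mathcal H(X)-\varepsilon)$, then $P_e=1-\pi_N+o(1)$.*

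The sequence $\pi_N$ is nonincreasing, so $\delta_0=1-\lim\pi_N$ is positive unless the source is constant. If $\mathcal H(\Theta)>0$, then $\delta_0=1$ by the Shannon–McMillan theorem.

**Corollary 1 (Necessary condition; [1, Prop. 1 and Cor. 1]).** *Fix $\varepsilon,\delta>0$. For all large $N$, $P_e<\delta$ implies*
$$\mathcal H(\Theta,X)-\mathcal H(X)<3\varepsilon+\delta\log Q. \tag{4}$$
*If $\mathcal H(X)>0$ and $\delta<\delta_0$, it also implies*
$$H(p)<\log Q\qquad\text{and}\qquad\frac MN>\frac{\mathcal H(\Theta,X)-(5\varepsilon+2\delta\log Q)}{\log Q-H(p)}. \tag{5}$$

In [1], $\delta$ is taken arbitrarily small, and $\delta<\delta_0$ makes this precise. The statement is false for $\delta>\delta_0$, since a blind guess then achieves $P_e<\delta$ even under uniform noise. In particular, constant sources have to be excluded from (5).

*Proof of Proposition 1.* Let $G$ be the event $\{X\in\mathcal T,\ U\in\mathcal S\}$, which has probability $1-o(1)$. Define
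$$\mu(\theta,y)=\Pr\{\Theta=\theta,\,Y=y,\,G\mid A\},\qquad \mu(\theta)=\sum_y\mu(\theta,y)=\Pr\{\Theta=\theta,\,G\}\le\pi_N,$$
and $\Delta(\theta,y)=\mu(\theta,y)-Q^{-M}\mu(\theta)$. By the Cauchy–Schwarz inequality,
$$\Pr\{\hat\theta(Y,A)=\Theta,\ G\}\le\pi_N+\mathbb E\sum_y\Delta\big(\hat\theta(y,A),y\big)\le\pi_N+\sqrt V,$$
where $V=Q^M\,\mathbb E\sum_{\theta,y}\Delta(\theta,y)^2$. In view of (1), it suffices to show that $V\to0$.

Let $(\Theta',X',U')$ be a copy of $(\Theta,X,U)$, independent of everything else. Put $Y'=AX'+U'$ with the same matrix, and define $G'$ like $G$. Let $B=\{\Theta=\Theta'\}\cap G\cap G'$. Expanding the square gives
$$V=Q^M\,\mathbb E\sum_{\theta,y}\mu(\theta,y)^2-\sum_\theta\mu(\theta)^2=Q^M\Pr\{B,\ Y=Y'\}-\Pr\{B\}.$$

For far $X,X'$, condition on the two triples. The event $Y=Y'$ reads $A(X-X')=U'-U$. By Lemma 1 its probability is at most $(Q^{-1}+\rho^{\sqrt N})^M$. Since $M\rho^{\sqrt N}\to0$,
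$$Q^M\Pr\{B,\ Y=Y',\ \text{far}\}\le(1+Q\rho^{\sqrt N})^M\Pr\{B\}=\Pr\{B\}+o(1).$$

For near $X,X'$, condition instead on $(A,X,U)$. There are $2^{o(N)}$ possible values of $X'$, and for each of them $Y=Y'$ determines $U'$. By (2), and (3) with $q=p$, each value of $(X',U')$ in $\mathcal T\times\mathcal S$ has probability $2^{-N\mathcal H(X)-MH(p)+o(N)}$. Therefore
$$Q^M\Pr\{B,\ Y=Y',\ \text{near}\}\le2^{MC-N\mathcal H(X)+o(N)}=o(1).$$
Adding the two bounds gives $V\to0$. ∎

*Proof of Corollary 1.* Fano's inequality [8, Sec. 2.10] and (1) give
$$H(\Theta\mid X)\le1+e_NN\log Q<1+\delta N\log Q.$$
Dividing by $N$ yields (4) for large $N$.

Now let $\mathcal H(X)>0$ and $\delta<\delta_0$, and apply Proposition 1 with $\varepsilon'=\min\{2\varepsilon,\mathcal H(X)/2\}$. For large $N$, $P_e<\delta$ forces $MC>N(\mathcal H(X)-\varepsilon')>0$. Thus $C>0$ and $M/N>(\mathcal H(X)-2\varepsilon)/C$. Combining this with (4) gives (5). ∎

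## IV. Sufficient Condition without Sensing Noise

### A. Recovery of the Readings

The next statement concerns $X$ only, so it holds with or without sensing noise.

**Proposition 2 (Recovery of $X$).** *Fix $\varepsilon>0$. If $MC\ge N(\mathcal H(X)+\varepsilon)$, there is an estimator $\hat X=\hat X(Y,A)$ with $\Pr\{\hat X\ne X\}=o(1)$.*

*Proof.* The hypothesis forces $C>0$ and $M\ge\varepsilon N/C$. Say that $x'\in\mathcal T$ *passes* if $Y-Ax'\in\mathcal S$. Let $\hat X$ be any vector that passes, or $0$ if none does. The true vector passes with probability $1-o(1)$.

Condition on $X=x$, and let $x'\in\mathcal T$ differ from $x$ in $d\ge1$ positions. Adding an independent variable to a uniform one leaves it uniform. So, by Lemma 1, the residual $Y-Ax'=U+A(x-x')$ has iid entries with law
$$q_t=t\,p+(1-t)Q^{-1},\qquad t=\rho^d\in[0,\rho].$$
Write $D(t)=D(p\|q_t)$. Since $q_t\ge(1-\rho)/Q$, we may compare (3) for $q_t$ with (3) for $p$. This gives
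$$\Pr\{x'\text{ passes}\mid X=x\}=q_t^M(\mathcal S)\le2^{-MD(t)+o(N)}\,p^M(\mathcal S)\le2^{-MD(t)+o(N)}. \tag{6}$$

The function $D$ is continuous on $[0,\rho]$. It is positive there, because $p$ is not uniform and hence $q_t\ne p$. So $D\ge c$ for some constant $c>0$. For far $x'$ we have $t\le\rho^{\sqrt N}\to0$, so $D(t)=D(0)+o(1)=C+o(1)$.

Summing (6) over the $2^{o(N)}$ near candidates and the at most $|\mathcal T|$ far ones gives
$$\Pr\{\hat X\ne X\}\le o(1)+2^{-cM+o(N)}+2^{N\mathcal H(X)-MC+o(N)}=o(1).\qquad∎$$

### B. Sufficient Condition

**Corollary 2 ([1, Prop. 3], for every $\gamma$).** *Let $X=\Theta$, and fix $\delta,\varepsilon,\xi>0$ with $H(p)<\log Q-\xi$. For all large $N$, one has $P_e<\delta$ whenever*
$$\frac MN>\frac{\mathcal H(\Theta)+\varepsilon}{\log Q-H(p)-\xi}.$$

*Proof.* The condition gives $MC\ge N(\mathcal H(X)+\varepsilon)$, and the MAP rule is at least as good as $\hat X$. ∎

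Since $\varepsilon$ and $\xi$ are arbitrary, they may also tend to zero slowly with $N$.

### C. Discussion

The same decoder gives the explicit bound of [1, Prop. 2]. Take for $\mathcal T$ and $\mathcal S$ the weakly $\varepsilon$-typical sets of $\Theta$ and $U$. For large $N$ and $M$ each has probability at least $1-\varepsilon$. Their sizes are at most $2^{N(\mathcal H(\Theta)+\varepsilon)}$ and $2^{M(H(p)+\varepsilon)}$.

Replace (6) by the cruder bound $|\mathcal S|f_d^M$, where $f_d=\rho^d+(1-\rho^d)/Q$ is nonincreasing in $d$ and $f_1=1-\gamma$. Separating the candidates at distance $\alpha N$, with $0<\alpha<1/2$, gives
$$P_e\le2\varepsilon+2^{M(H(p)+\varepsilon)}\Big(\alpha N\,2^{NH_2(\alpha)}(Q-1)^{\alpha N}(1-\gamma)^M+2^{N(\mathcal H(\Theta)+\varepsilon)}f_{\lceil\alpha N\rceil}^M\Big),$$
where $H_2$ is the binary entropy. This is the bound of [1]. Its first product is the source of the requirement $\gamma>1-2^{-H(p)-\varepsilon}$ imposed there, which (6) avoids.

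## V. Sufficient Condition with Sensing Noise

### A. Achievability

**Proposition 3 (Above the threshold).** *Fix $\varepsilon>0$. If $MC\ge N(\mathcal H(X)+\varepsilon)$, then $P_e=e_N+o(1)$.*

*Proof.* Let $g$ be an optimal estimator of $\Theta$ from $X$. By (1), the optimality of the MAP rule and Proposition 2,
$$e_N\le P_e\le\Pr\{g(\hat X)\ne\Theta\}\le e_N+\Pr\{\hat X\neq X\}=e_N+o(1).\qquad∎$$

The sufficient condition of [1] is phrased in terms of the sets
$$\mathcal A_\varepsilon=\Big\{\theta:\big|-\tfrac1N\log P_\Theta(\theta)-\mathcal H(\Theta)\big|\le\varepsilon\Big\},$$
$$\mathcal A_\varepsilon(\theta)=\Big\{x:\big|-\tfrac1N\log P_{X|\Theta}(x\mid\theta)-\mathcal H(X\mid\Theta)\big|\le\varepsilon\Big\}.$$

**Corollary 3 ([1, Props. 4 and 5], for every $\gamma$).** *Fix $\delta,\varepsilon,\xi>0$ with $H(p)<\log Q-\xi$. For all large $N$, one has $P_e<\delta$ whenever the sets $\mathcal A_\varepsilon(\theta)$, $\theta\in\mathcal A_\varepsilon$, are pairwise disjoint and*
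$$\frac MN>\frac{\mathcal H(\Theta,X)+\varepsilon}{\log Q-H(p)-\xi}.$$

*Proof.* Apply the Shannon–McMillan theorem to $\Theta$ and to $(\Theta,X)$. With probability $1-o(1)$, both $\Theta\in\mathcal A_\varepsilon$ and $X\in\mathcal A_\varepsilon(\Theta)$. By disjointness, $X$ then identifies $\Theta$, so $e_N=o(1)$. Since $\mathcal H(\Theta,X)\ge\mathcal H(X)$, Proposition 3 applies. ∎

### B. Discussion

Propositions 1 and 3 give an exact criterion. Suppose that the source is not constant and that $M/N\to R$ with $RC\ne\mathcal H(X)$. Then, for every sparsity factor,
$$P_e\to0\quad\Longleftrightarrow\quad e_N\to0\ \text{ and }\ R\,\big(\log Q-H(p)\big)>\mathcal H(X).$$
When $e_N\to0$, Fano's inequality gives $\mathcal H(X)=\mathcal H(\Theta,X)$, so this is the threshold of [1].

A remark in [1, Sec. V-B] asserts that $\mathcal H(\Theta\mid X)=0$ already implies the disjointness in Corollary 3. Appendix B shows that it does not, and that $\mathcal H(\Theta\mid X)=0$ cannot replace $e_N\to0$ in the criterion.

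## VI. Conclusions

The necessary and sufficient conditions of [1] follow from one property of the sensing matrix: a row either misses a given vector or maps it to a uniform symbol. Above the threshold, the measurements are asymptotically as useful for exact recovery as the readings themselves. Below it, they do not improve on a blind guess. The threshold does not depend on the fixed sparsity factor. As in [1], no claim is made at the threshold itself.

## Appendix A: The Gap in the Original Necessary Condition

The proof of [1, Prop. 1] infers
$$H(X\mid Y,A)\le H(\Theta\mid\hat\Theta)$$
from the Markov chain $\Theta\to X\to(Y,A)\to\hat\Theta$. This is correct when $X=\Theta$, but not in general. For a constant source the right side is zero, while the left side can grow linearly in $N$.

Excluding constant sources does not rescue that argument, because it never uses the law of $A$. Take $Q=4$, $U=0$ and $\omega\in\mathbb F_4\setminus\mathbb F_2$. Let $X=\Theta+\omega W$, where $\Theta$ has iid entries in $\mathbb F_2$ of entropy $1/2$, and $W$ is an independent vector of fair bits. Then $\mathcal H(\Theta,X)/C=3/4$.

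If $A$ is a uniform *binary* matrix, $Y=A\Theta+\omega AW$ reveals $A\Theta$. By Corollary 2 over $\mathbb F_2$, any ratio above $1/2$ then suffices. A proof of (5) must therefore use the law of $A$, as Proposition 1 does.

## Appendix B: An Unrecoverable Source with $\mathcal H(\Theta\mid X)=0$

We use the classical period-doubling process. Let $Z$ be a uniform 2-adic integer, let $\nu$ be the 2-adic valuation, and set $\Theta_n=\nu(Z+n)\bmod2$. The map $z\mapsto z+1$ is measure-preserving and ergodic, so this source is stationary and ergodic. Let the sensing noise flip each bit with probability $1/4$.

For $N=2^k$, exactly one index $n^*\in\{1,\dots,N\}$ satisfies $2^k\mid Z+n^*$. The residue $Z\bmod2^k$ determines $n^*$ and every $\Theta_n$ with $n\ne n^*$. Hence the block has entropy at most $k+1$, and $\mathcal H(\Theta\mid X)=\mathcal H(\Theta)=0$.

Given this residue, $(Z+n^*)/2^k$ is uniform, so $\Theta_{n^*}$ takes its two values with probabilities $2/3$ and $1/3$. Even an estimator that is told the residue errs on this bit with probability at least
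$$\min\{\tfrac12,\tfrac1{12}\}+\min\{\tfrac16,\tfrac14\}=\tfrac14 .$$
Thus $P_e\ge e_N\ge1/4$ for every $N=2^k$ and every $M$.
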